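\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\D}{\mathcal D}
\newcommand{\Ent}{\mathcal H}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\tY}{\tilde Y}
\newcommand{\tQ}{\tilde Q}
\newcommand{\pN}{\bar\pi^{\otimes N}}
\newcommand{\pM}{\bar\pi^{\otimes M}}
\newcommand{\pp}{\bar\pi^{\otimes 2}}
\title{The Amount of Randomness Needed by the Time-Discrete Random Batch Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
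\begin{document}
\maketitle

\begin{abstract}
The random batch method divides $N$ interacting particles into small batches anew at every time step $\tau$, and so consumes about $N\log N/\tau$ random bits per unit time. We ask how much of this randomness is needed to sample the invariant distribution in the normalized Wasserstein-1 distance. For large $N$ there is a threshold at $N\tau$ bits per unit time, up to logarithmic factors. With no randomness, a round-robin tournament has long-time error $O(\min\{\sqrt\tau,\tau\sqrt N\})$. For a nondegenerate interaction, no batch schedule with fewer than $cN\tau/\log(1/\tau)$ bits per unit time has order above $1/2$. This includes every fixed realization of the random batch method. An explicit schedule with $O(N\tau\log(1/\tau))$ bits per unit time has order one. The forces need not be gradients, and the drift need not be monotone.
\end{abstract}

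\section{Introduction}
Interacting particle systems (IPS) are a basic model in molecular simulation and the usual tool for sampling mean-field equations. We consider $N$ particles in $\R^d$ with drift force $b$, interaction force $K$ and independent Wiener processes $W^i$,
\begin{equation}\label{IPS}
\d X_t^i=\bigg(b(X_t^i)+\frac1{N-1}\sum_{j\ne i}K(X_t^i-X_t^j)\bigg)\d t+\sigma\,\d W_t^i,\qquad\sigma>0,
\end{equation}
together with the McKean--Vlasov process (MVP) that describes their limit as $N\to\infty$,
\begin{equation}\label{MVP}
\d\bar X_t=\big(b+K*\Law(\bar X_t)\big)(\bar X_t)\,\d t+\sigma\,\d W_t .
\end{equation}
Under the assumptions of Section 2 they have unique invariant distributions $\pi$ and $\bar\pi$.

The Random Batch Method (RBM) of Jin, Li and Liu \cite{JLL1} avoids the $N^2$ force evaluations in \eqref{IPS}. Let $t_n=n\tau$. At step $n$ a division $\D_n$ splits the particles into batches of size $p\ge2$, and particle $i$, whose batch is $\mathcal C\in\D_n$, moves by
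\begin{equation}\label{scheme}
\tY_{n+1}^i=\tY_n^i+\bigg(b(\tY_n^i)+\frac1{p-1}\sum_{j\in\mathcal C,\,j\ne i}K(\tY_n^i-\tY_n^j)\bigg)\tau+\sigma(W_{t_{n+1}}^i-W_{t_n}^i).
\end{equation}
In the RBM the divisions are independent and uniformly distributed. Building on \cite{JLL2,JLYZ}, Ye and Zhou \cite{YZ} proved that, uniformly in $N$,
\begin{equation}\label{YZ}
\W_1(\Law(\tY_n),\pi)\le C\sqrt\tau+Ce^{-\lambda t_n},
\end{equation}
where $\W_1$ is the normalized Wasserstein-1 distance on $\R^{Nd}$. They suspected that the order could be improved. Huang, Jin and Li \cite{HJL} then obtained the uniform-in-time rate $\tau+N^{-1/2}$ towards the mean-field limit under a log-Sobolev inequality, and Li, Wang and Jin \cite{LWJ} obtained first-order estimates for the marginals in finite time.

In all these results the law is an average over fresh uniform divisions. The update \eqref{scheme}, however, makes sense for any sequence of divisions. We call such a sequence a \emph{schedule} if it is independent of the initial value and the Wiener processes. It may be deterministic, and its terms may depend on each other. Two questions arise.
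\begin{enumerate}
\item Does the estimate \eqref{YZ} need random divisions at all?
\item How much randomness does it take to pass from order $1/2$ to order one?
\end{enumerate}
We measure the randomness of a schedule by its Shannon entropy $H$ over one unit of time,
\begin{equation}\label{entropy}
\Ent=\sup_{n\ge0}H\big(\D_n,\dots,\D_{n+\lfloor1/\tau\rfloor-1}\big).
\end{equation}
The RBM has $\Ent\asymp N\log N/\tau$, and a schedule generated from a seed of $R$ bits has $\Ent\le R\log2$. Our main results, stated here for $p=2$, are as follows.
\begin{enumerate}
\item \textbf{(Theorem \ref{thm:det}) Without randomness, the long-time error is $O(\min\{\sqrt\tau,\tau\sqrt N\})$.}

If the pairs follow a round-robin tournament, then for any initial distribution with bounded second moments
\[
\W_1(\Law(\tY_n),\pi)\le C\min\{\sqrt\tau,\tau\sqrt N\}+Ce^{-\beta t_n}.
\]
This recovers \eqref{YZ} and improves on it when $N\tau\ll1$.

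\item \textbf{(Theorem \ref{thm:lower}, Corollary \ref{cor:lower}) Below the entropy $N\tau$, the order is at most $1/2$.}

Unless the interaction is degenerate, every schedule satisfies
\[
\limsup_{n\to\infty}\W_1(\Law(\tY_n),\pi)\ge c\sqrt{\frac{\tau}{\log(1/\tau)}}-C\sqrt{\frac{1+\Ent}N}.
\]
In particular, once the divisions of the RBM are fixed, the order in \eqref{YZ} is optimal.

\item \textbf{(Theorem \ref{thm:upper}, Corollary \ref{cor:upper}) The entropy $N\tau\log(1/\tau)$ gives order one.}

For $N\ge\tau^{-2}$, an explicit schedule with $\Ent\le CN\tau\log(1/\tau)$ satisfies
\[
\W_1(\Law(\tY_n),\pi)\le C\tau+Ce^{-\beta t_n}.
\]
For $N\ge\tau^{-2}\log(1/\tau)$, any order below one is reached with $\Ent=O(N\tau)$.
\end{enumerate}
Thus the randomness needed per unit time \emph{decreases} with the time step. At the scaling $N\approx\tau^{-2}$, which balances the errors $\tau$ and $N^{-1/2}$, one random integer per step is enough for the whole system.

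The mechanism is the following. Each meeting leaves a covariance of order $\tau$ between two particles, and a particle has at most $1/\tau$ partners per unit time. An observer who knows the schedule can add up these covariances and detect an error of size $\sqrt\tau$. The randomness of the schedule serves to hide who has met whom.

Several ideas come from earlier work. The passage from finite to long time follows the triangle inequality framework of \cite{JLYZ,YZ} and rests on Eberle's reflection coupling \cite{Eberle}. Jin and Li \cite{JL} observed that the particles are not exchangeable given the divisions, and Lacker, Yeung and Zhou \cite{LYZ} proved sharp entropy estimates for a fixed non-exchangeable interaction matrix. Partial sums of the batch error are used to compare data orderings for stochastic gradient descent in \cite{MSJ,GraB}, and Shaw and Whalley \cite{SW} showed that sampling without replacement helps stochastic gradient Langevin dynamics. Our second question is an analogue of the channel resolvability problem of Han and Verd\'u \cite{HV}. The influence matrix of Section 4 is in the style of Dobrushin and F\"ollmer \cite{Follmer}, and the second moment computation of Section 5 is related to those for permutation mixtures in \cite{HNW}. We know of no earlier estimate of the sampling error of the RBM in terms of the entropy of its schedule.

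Section 2 collects the assumptions and the estimates that hold for every schedule. Sections 3, 4 and 5 prove the three results in turn. Two auxiliary proofs are in the Appendix.

\section{Batch schedules and the triangle inequality}
\subsection{Assumptions and notation}
The following assumptions are in force throughout. They are those of \cite{YZ}, with an added bound on $\nabla^2b$ and with second moments in place of fourth moments.

\begin{assumption}\label{as:reg}
The forces are of class $C^2$, with $|b(0)|,|\nabla b|,|\nabla^2b|\le L_0$ and $|K|,|\nabla K|,|\nabla^2K|\le L_1$. The initial value satisfies $\max_i\E|\tY_0^i|^2\le L_2$.
\end{assumption}

\begin{assumption}\label{as:diss}
There is a continuous function $\kappa$ on $(0,\infty)$, bounded below and with $\liminf_{r\to\infty}\kappa(r)>0$, such that
\[
-(x-y)\cdot(b(x)-b(y))\ge\tfrac{\sigma^2}2\,\kappa(|x-y|)\,|x-y|^2,\qquad x\ne y.
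\]
Moreover $L_1<L_*$, where $L_*=L_*(\kappa,\sigma)$ is the constant in Lemma \ref{lem:eberle}.
\end{assumption}

The letters $C,c,\tau_0$ denote positive constants that may depend on $b,K,\sigma,d,L_2$. They never depend on $N$, $p$, $\tau$ or the schedule. We always take $\tau\le\tau_0$, with $\tau_0\le1/3$ sufficiently small.

We encode a division by the matrix $A$ with $A^{ij}=1/(p-1)$ if $i\ne j$ share a batch, and $A^{ij}=0$ otherwise. The full interaction corresponds to the matrix $J$ with zero diagonal and all other entries $1/(N-1)$. These matrices are symmetric and nonnegative, with row sums one. Put
\[
F_A^i(x)=b(x^i)+\sum_jA^{ij}K(x^i-x^j),\qquad\|x\|^2=\frac1N\sum_i|x^i|^2 .
\]
Then $F_A$ is $(L_0+2L_1)$-Lipschitz for the norm $\|\cdot\|$. Let $A_n$ be the matrix of $\D_n$, and write $A(t)=A_n$ for $t\in[t_n,t_{n+1})$. The continuous-time version of \eqref{scheme} is
\begin{equation}\label{cont}
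\d Y_t=F_{A(t)}(Y_t)\,\d t+\sigma\,\d W_t .
\end{equation}
For a deterministic schedule, $\tQ_{k,n}$ and $Q_{k,n}$ denote the transition kernels of \eqref{scheme} and \eqref{cont} from time $t_k$ to time $t_n$.

For a cost function $\varphi$ and distributions $\mu,\nu$ on $\R^{Nd}$, let
\[
\W_\varphi(\mu,\nu)=\inf\,\E\bigg[\frac1N\sum_i\varphi(|X^i-Y^i|)\bigg],
\]
where the infimum is over couplings $X\sim\mu$, $Y\sim\nu$. The choices $\varphi(r)=r$ and $\varphi(r)=1\wedge r$ give the metrics $\W_1$ and $\W_*$. With $\W_2=\inf(\E\|X-Y\|^2)^{1/2}$ we have $\W_*\le\W_1\le\W_2$. Since $\W_1$ is jointly convex, an upper bound valid for each realization of a schedule can be averaged over the schedule.

\subsection{Contractivity and time discretization}
\begin{lemma}[{\cite[Theorem 7]{Eberle}, \cite[Theorem 2.1]{JLYZ}}]\label{lem:eberle}
There are constants $L_*,\beta,c_*>0$ and a function $\varphi$ with $c_*r\le\varphi(r)\le r$, all depending only on $\kappa$ and $\sigma$, with the following property. If $L_1<L_*$ and $\sum_i|\gamma^i(x)-\gamma^i(y)|\le2L_1\sum_i|x^i-y^i|$, then the semigroup $p_t$ of $\d X^i=(b(X^i)+\gamma^i(X))\d t+\sigma\d W^i$ satisfies
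\[
\W_\varphi(\mu p_t,\nu p_t)\le e^{-\beta t}\,\W_\varphi(\mu,\nu)
\]
for all $\mu,\nu$ with finite first moments.
\end{lemma}

The lemma applies to $F_A$ for every division, always with the same $\varphi$. Composing the steps, we obtain for every deterministic schedule
\begin{equation}\label{contract}
\W_1(\mu Q_{k,n},\nu Q_{k,n})\le Ce^{-\beta(t_n-t_k)}\,\W_1(\mu,\nu).
\end{equation}
By \cite[Corollaries 3.2 and 4.5]{YZ}, $\pi$ and $\bar\pi$ exist, are unique, and satisfy
\begin{equation}\label{chaos}
\W_1(\pi,\pN)\le C/\sqrt N .
\end{equation}
By uniqueness $\pi$ is exchangeable. By dissipativity, $\bar\pi$ and the marginals of $\pi$ have second moments at most $C$.

The next lemma removes the time discretization from the problem. Its proof is in the Appendix.

\begin{lemma}\label{lem:euler}
Fix a deterministic schedule, and let \eqref{IPS}, \eqref{scheme} and \eqref{cont} have the same initial value and Wiener processes.
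\begin{enumerate}
\item[$(1)$] The second moments of $X_t^i$, $Y_t^i$ and $\tY_n^i$ are at most $C$ at all times.
\item[$(2)$] For $t_n\le T$ we have $\E\|Y_{t_n}-\tY_n\|^2\le C_T\tau^2$.
\item[$(3)$] For $\rho\in\{\pi,\pN\}$ and $0\le k\le n$ we have $\W_1(\Law(\tY_n),\rho Q_{k,n})\le C\tau+Ce^{-\beta(t_n-t_k)}$.
\end{enumerate}
\end{lemma}

\subsection{The two-particle system}
Both the lower bound and the first-order estimate depend on the effect of one meeting on two independent particles of law $\bar\pi$. Define
\[
\xi(x,y)=K(x-y)-K*\bar\pi(x),\qquad\Xi(x,y)=\big(\xi(x,y),\xi(y,x)\big).
\]
Let $\bar P_t$ be the semigroup generated by $\bar{\mathcal L}=\frac{\sigma^2}2\Delta+(b+K*\bar\pi)\cdot\nabla$, which preserves $\bar\pi$. Let $P_t$ be the semigroup of \eqref{IPS} with $N=2$. Its generator is $\bar{\mathcal L}_x+\bar{\mathcal L}_y+\Xi\cdot\nabla$. For $\phi\in C_c^\infty(\R^{2d})$, the function $P_s\phi$ has bounded derivatives up to order two, locally uniformly in $s$. Integrating the Kolmogorov equation against $\pp$ gives
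\begin{equation}\label{duhamel}
\int(P_t\phi-\phi)\,\d\pp=\int_0^t\!\!\int\Xi\cdot\nabla P_s\phi\;\d\pp\,\d s .
\end{equation}

\begin{lemma}\label{lem:pair}
For $t\le1$, the distribution $\pp P_t$ has a symmetric density $u_t$ with respect to $\pp$. This density and the one-particle marginal $\rho_t$ satisfy
\[
\|u_t-1\|_{L^2(\pp)}\le Ct,\qquad\W_1(\rho_t,\bar\pi)\le Ct^2 .
\]
\end{lemma}

The proof is in the Appendix. So a meeting of length $\tau$ correlates the two particles at order $\tau$, but changes the law of each only at order $\tau^2$.

\section{Error analysis of deterministic schedules}
For a matrix $B$ write $|B|_N^2=\frac1N\sum_{i,j}(B^{ij})^2$. The \emph{discrepancy} of a deterministic schedule is
\[
\Gamma=\sup_{0\le t_n-t_k\le1}\ \tau\,\Big|\sum_{l=k}^{n-1}(A_l-J)\Big|_N .
\]

A \emph{tournament} on an even number $M$ of particles is a list of $M-1$ divisions into pairs, called \emph{rounds}, in which every pair occurs exactly once. For example, label the particles by $\mathbb Z_{M-1}\cup\{\infty\}$. In round $s\in\mathbb Z_{M-1}$, pair $s$ with $\infty$ and every other $i$ with $2s-i$.

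The \emph{round-robin schedule} repeats a tournament on all $N$ particles periodically. For it, $A_l-J$ sums to zero over any $N-1$ consecutive steps. Over $k<N-1$ consecutive steps each particle has $k$ distinct partners, so each row of the sum has squared norm $k(1-\frac k{N-1})\le k$. Hence
\begin{equation}\label{rr}
\Gamma\le\min\{\sqrt\tau,\tau\sqrt N\}.
\end{equation}

\subsection{Strong error in finite time}
In the usual analysis, the batch errors cancel because the divisions are independent. Here the exchangeability of the IPS plays that role.

\begin{theorem}\label{thm:strong}
Let the schedule be deterministic, and let \eqref{IPS}, \eqref{scheme} and \eqref{cont} have the same exchangeable initial value and the same Wiener processes. Then for $t,t_n\le T$,
\[
\E\|X_t-Y_t\|^2\le C_T\Gamma^2,\qquad\E\|X_{t_n}-\tY_n\|^2\le C_T(\Gamma^2+\tau^2).
\]
\end{theorem}

\begin{proof}
We may assume $N\ge3$, since $A_n=J$ otherwise. Put $w_s=A(s)-J$ and $\Delta_t=\int_0^tw_s\,\d s$. Splitting $[0,t]$ into windows of length at most one, and interpolating linearly between grid times, gives $|\Delta_t|_N\le C_T\Gamma$. We have
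\[
Y_t-X_t=\int_0^t\big(F_{A(s)}(Y_s)-F_{A(s)}(X_s)\big)\d s+e_t,\qquad
e_t^i=\sum_{j\ne i}\int_0^tw_s^{ij}K(X_s^i-X_s^j)\,\d s .
\]
Fix $i$. The processes $\zeta_s^j=K(X_s^i-X_s^j)$, $j\ne i$, are exchangeable. Choose distinct $k,l\ne i$ and set
\[
\chi=\zeta^k-\zeta^l,\qquad c_1(s,s')=\E\,\zeta_s^k\cdot\zeta_{s'}^k,\qquad c_2(s,s')=\E\,\zeta_s^k\cdot\zeta_{s'}^l .
\]
Then $\E\,\chi_s\cdot\chi_{s'}=2(c_1-c_2)(s,s')$. Since $\sum_{j\ne i}w_s^{ij}=0$,
\[
\E|e_t^i|^2=\sum_{j\ne i}\int_0^t\!\!\int_0^tw_s^{ij}w_{s'}^{ij}\,(c_1-c_2)(s,s')\,\d s\,\d s'
=\frac12\sum_{j\ne i}\E\Big|\int_0^tw_s^{ij}\chi_s\,\d s\Big|^2 .
\]
By It\^o's formula and Lemma \ref{lem:euler}(1), $\chi$ is a bounded It\^o process with bounded diffusion coefficient and with drift bounded in $L^2$. Integration by parts therefore gives
\[
\E\Big|\int_0^tw_s^{ij}\chi_s\,\d s\Big|^2=\E\Big|\Delta_t^{ij}\chi_t-\int_0^t\Delta_s^{ij}\,\d\chi_s\Big|^2
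\le C_T\Big((\Delta_t^{ij})^2+\int_0^t(\Delta_s^{ij})^2\,\d s\Big).
\]
Summing over $i$ and $j$ yields $\E\|e_t\|^2\le C_T\Gamma^2$. Gronwall's inequality gives the first claim, and Lemma \ref{lem:euler}(2) gives the second.
\end{proof}

\subsection{Wasserstein-1 error in long time}
In long time the initial distribution is forgotten, so it need not be exchangeable.

\begin{theorem}\label{thm:det}
For every deterministic schedule and every $n\ge0$,
\[
\W_1(\Law(\tY_n),\pi)\le C(\Gamma+\tau)+Ce^{-\beta t_n}.
\]
For the round-robin schedule, the first term is at most $C\min\{\sqrt\tau,\tau\sqrt N\}$.
\end{theorem}

\begin{proof}
Choose $0=n_0<\dots<n_L=n$ so that each interval $[t_{n_{l-1}},t_{n_l}]$ has length at most $2$, and all but the last have length at least $1$. Theorem \ref{thm:strong} with initial distribution $\pi$ gives $\W_1(\pi Q_{n_{l-1},n_l},\pi)\le C\Gamma$. By the triangle inequality and \eqref{contract},
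\[
\W_1(\pi Q_{0,n},\pi)\le\sum_{l=1}^L\W_1\big(\pi Q_{n_{l-1},n_l}Q_{n_l,n},\,\pi Q_{n_l,n}\big)
\le C\Gamma\sum_{l=1}^Le^{-\beta(t_n-t_{n_l})}\le C\Gamma .
\]
Now apply Lemma \ref{lem:euler}(3) with $k=0$. The last statement follows from \eqref{rr}.
\end{proof}

\section{Lower bound for schedules of low entropy}
In this section $p$ is arbitrary. We have to exclude interactions that create no correlations.

\begin{assumption}\label{as:nondeg}
The distribution $\pp$ is not invariant for the IPS \eqref{IPS} with $N=2$.
\end{assumption}

Under this assumption there is $f\in C_c^\infty(\R^d)$ with
\begin{equation}\label{B}
B:=\iint\nabla f(x)\cdot\xi(x,y)\,f(y)\,\bar\pi(\d x)\bar\pi(\d y)\ne0 .
\end{equation}
Indeed, the bilinear form $(f,g)\mapsto\int\Xi\cdot\nabla(f\otimes g)\,\d\pp$ is symmetric and equals $2B$ on the diagonal. If it vanished on the diagonal, it would vanish identically, and then $\operatorname{div}(\Xi\,\pp)=0$ as a distribution. After a cutoff, \eqref{duhamel} would show that $\pp$ is invariant. We fix an $f$ satisfying \eqref{B}.

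We work on a window of $m=\lfloor h_0/\tau\rfloor$ steps, where $h_0\le1$ is a small constant. Its length $h=m\tau$ lies in $[h_0/2,h_0]$. We require $e^{(L_0+L_1)h_0}\le2$ and $4L_1h_0\le1/2$, and impose one more condition on $h_0$ in \eqref{signal}. In Sections 4.1 and 4.2 the schedule is deterministic.

\subsection{Influence of a single particle}
Define
\[
\bar A=\frac1m\sum_{n<m}A_n,\qquad\theta=4L_1h,\qquad G=\sum_{k\ge0}\theta^k\bar A^k,\qquad\Lambda=2(G-I)=2\theta\bar AG .
\]
These matrices are symmetric and nonnegative. The row sums of $\bar A$ equal one, those of $G$ are at most $2$, and those of $\Lambda$ are at most $Ch$. In particular $G$ has operator norm at most $2$.

\begin{lemma}\label{lem:influence}
Let $\tY,\tY'$ be two solutions of \eqref{scheme}, and put $\delta_i=\max_{n\le m}|\tY_n^i-\tY_n'^i|$ and $u_i=1\wedge\delta_i$. Let $v\in[0,1]^N$. Suppose that whenever $v_i<1$, the two $i$-th particles have the same Wiener process and $|\tY_0^i-\tY_0'^i|\le v_i$. Then $u\le2Gv$ entrywise. If $v$ is the $l$-th unit vector, then also $\delta_i\le\Lambda^{il}$ for $i\ne l$.
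\end{lemma}

\begin{proof}
Since $K$ is bounded and Lipschitz,
\[
|K(x-y)-K(x'-y')|\le L_1|x-x'|+2L_1(1\wedge|y-y'|).
\]
If $v_i<1$, the discrete Gronwall inequality therefore gives
\begin{equation}\label{gron}
\delta_i\le e^{(L_0+L_1)h}\big(v_i+2L_1h(\bar Au)_i\big)\le2v_i+\theta(\bar Au)_i .
\end{equation}
If $v_i=1$, then $u_i\le2v_i$ trivially. So $u\le2v+\theta\bar Au$, and iteration gives $u\le2Gv$. Inserting this in \eqref{gron} proves the last claim.
\end{proof}

Taking $v_i=1\wedge|\tY_0^i-\tY_0'^i|$ in a synchronous coupling, we obtain
\begin{equation}\label{stab}
\W_*(\mu\tQ_{0,m},\nu\tQ_{0,m})\le4\,\W_*(\mu,\nu).
\end{equation}

\subsection{Correlations created by a fixed schedule}
Let $\tY_0\sim\pN$. The solution is then a function of the independent inputs $\omega^l=(\tY_0^l,W^l)$. For a function $U$ of these inputs, let $\osc_l(U)$ be its largest change when only $\omega^l$ is changed. Let $S^{ij}=1$ if $i$ and $j$ meet in the window, that is, if $\bar A^{ij}>0$, and let $S^{ij}=0$ otherwise. Each row of $S$ has at most
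\[
r:=\min\{N,p/\tau\}
\]
nonzero entries. The next lemma shows that the total covariance between a particle and its partners is, on average, the same for all schedules.

\begin{lemma}\label{lem:cov}
Uniformly in the schedule,
\[
\Sigma:=\frac1N\sum_{i,j}S^{ij}\,\Cov\big(f(\tY_m^i),f(\tY_m^j)\big)=2hB+O(h^{3/2}).
\]
\end{lemma}

\begin{proof}
Let $Z^i$ be the position of particle $i$ after $m$ steps of \eqref{scheme} with $K$ replaced by zero. It depends only on $\omega^i$, and $|\tY_m^i-Z^i|\le2L_1h$. Put $R_i=f(\tY_m^i)-f(Z^i)$. Since $S$ is symmetric with zero diagonal,
\begin{equation}\label{split}
\Sigma=\frac2N\sum_{i,j}S^{ij}\,\Cov\big(f(\tY_m^i),f(Z^j)\big)+\frac1N\sum_{i,j}S^{ij}\,\Cov(R_i,R_j).
\end{equation}

We begin with the second sum. The Doob martingale decomposition with respect to $\omega^1,\dots,\omega^N$ gives $|\Cov(U,V)|\le\sum_l\osc_l(U)\,\osc_l(V)$. We have $\osc_i(R_i)\le Ch$, and Lemma \ref{lem:influence} gives $\osc_l(R_i)\le C\Lambda^{il}$ for $l\ne i$. Hence
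\[
\frac1N\sum_{i,j}|\Cov(R_i,R_j)|\le\frac1N\sum_l\Big(\sum_i\osc_l(R_i)\Big)^2\le Ch^2 .
\]

For the first sum, fix $i\ne j$, and let $\tY'$ be the solution in which $\omega^j$ is replaced by an independent copy. Then
\[
\Cov\big(f(\tY_m^i),f(Z^j)\big)=\E\big[\big(f(\tY_m^i)-f(\tY_m'^i)\big)f(Z^j)\big].
\]
By Lemma \ref{lem:influence}, $|\tY_n^l-\tY_n'^l|\le\Lambda^{lj}$ for all $l\ne j$ and $n\le m$. We subtract the two updates of particle $i$ and keep only its interaction with $j$. With $k_n=K(\tY_n^i-\tY_n^j)-K(\tY_n'^i-\tY_n'^j)$, this gives
\[
\tY_m^i-\tY_m'^i=\tau\sum_{n<m}A_n^{ij}k_n+O\big(h\Lambda^{ij}+h(\bar A\Lambda)^{ij}\big).
\]
Since $(\Lambda^{ij})^2\le Ch\Lambda^{ij}$, Taylor's formula yields
\[
\Cov\big(f(\tY_m^i),f(Z^j)\big)=\tau\sum_{n<m}A_n^{ij}\,\E\big[\nabla f(\tY_m^i)\cdot k_n\,f(Z^j)\big]+O\big(h\Lambda^{ij}+h(\bar A\Lambda)^{ij}\big).
\]
Every position in the last expectation is within $C\sqrt h$ of its initial value in $L^1$, and $f,\nabla f,K$ are bounded and Lipschitz. So, up to $O(\sqrt h)$, that expectation equals
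\[
\E\big[\nabla f(x)\cdot\big(K(x-y)-K(x-y')\big)f(y)\big]=B,
\]
where $x,y,y'$ are independent with law $\bar\pi$. Therefore
\[
\Cov\big(f(\tY_m^i),f(Z^j)\big)=h\bar A^{ij}\big(B+O(\sqrt h)\big)+O\big(h\Lambda^{ij}+h(\bar A\Lambda)^{ij}\big).
\]
Finally, $\sum_jS^{ij}\bar A^{ij}=1$, and the row sums of $\Lambda+\bar A\Lambda$ are at most $Ch$. Inserting these in \eqref{split} proves the lemma.
\end{proof}

We now fix $h_0$ so small that, for every schedule,
\begin{equation}\label{signal}
|\Sigma|\ge h|B|\ge c .
\end{equation}

\begin{lemma}\label{lem:window}
For every deterministic schedule,
\[
\W_*(\pN\tQ_{0,m},\pN)\ge\frac c{\sqrt{r\log r}},\qquad\W_2(\pN\tQ_{0,m},\pN)\ge\frac c{\sqrt r}.
\]
\end{lemma}

\begin{proof}
Let $(Y,X)$ be any coupling of $\pN\tQ_{0,m}$ and $\pN$. Define the centered sums
\[
U_i=\sum_jS^{ij}\big(f(Y^j)-\E f(Y^j)\big),\qquad V_i=\sum_jS^{ij}\big(f(X^j)-\E f(X^j)\big).
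\]
The coordinates of $X$ are independent, and $S$ is symmetric with zero diagonal. Hence
\begin{equation}\label{test}
\Sigma=\frac1N\sum_i\E\big[\big(f(Y^i)-f(X^i)\big)(U_i+V_i)\big].
\end{equation}
To find the tails of $U_i$, realize $Y$ as $\tY_m$. Lemma \ref{lem:influence} gives $\osc_l(U_i)\le C(SG)^{il}$, and
\[
\sum_l\big((SG)^{il}\big)^2\le4\sum_j(S^{ij})^2\le4r .
\]
By the bounded differences inequality \cite{BLM}, $\mathbb P(|U_i|>t)\le2e^{-t^2/(Cr)}$. The same bound holds for $V_i$. Since $|f(y)-f(x)|\le C(1\wedge|y-x|)$, \eqref{signal} and \eqref{test} give, for every $t>0$,
\[
c\le Ct\,\frac1N\sum_i\E\big(1\wedge|Y^i-X^i|\big)+C\sqrt r\,e^{-t^2/(Cr)} .
\]
Take $t=C'\sqrt{r\log r}$, with $C'$ so large that the last term is at most $c/2$ for all $r\ge2$. This proves the first bound. The second follows from \eqref{test} by the Cauchy--Schwarz inequality, since $\E U_i^2+\E V_i^2\le Cr$.
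\end{proof}

\subsection{Wasserstein-1 error in long time}
It remains to show that averaging over a schedule of low entropy cannot hide this error.

\begin{lemma}\label{lem:mix}
Let $D$ be a random variable with finitely many values, let $Y$ be a random vector in $\R^{Nd}$, and let $\mu^D$ be the conditional law of $Y$ given $D$. Then
\[
\E\,\W_*(\mu^D,\pN)\le\W_*(\Law(Y),\pN)+\sqrt{\frac{H(D)}{2N}} .
\]
\end{lemma}

\begin{proof}
Enlarge the probability space so that it carries $X\sim\pN$, optimally coupled with $Y$. Let $\nu^D$ be the conditional law of $X$ given $D$. Conditioning the coupling on $D$ gives
\[
\E\,\W_*(\mu^D,\nu^D)\le\W_*(\Law(Y),\pN).
\]
Marton's inequality \cite{Marton,BLM} states that any $\nu$ can be coupled with a product measure $\rho$ so that the expected fraction of unequal coordinates is at most $\sqrt{\mathrm{KL}(\nu|\rho)/(2N)}$. For each value $a$ of $D$ we have $\mathbb P(D=a)\,\nu^a\le\pN$, and hence $\mathrm{KL}(\nu^a|\pN)\le-\log\mathbb P(D=a)$. By Jensen's inequality, $\E\,\W_*(\nu^D,\pN)\le\sqrt{H(D)/(2N)}$. The triangle inequality finishes the proof.
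\end{proof}

\begin{theorem}\label{thm:lower}
Let Assumption \ref{as:nondeg} hold, and let $r=\min\{N,p/\tau\}$. For every schedule and every $n\ge0$,
\[
\max_{k\in\{n,\,n+m\}}\W_1(\Law(\tY_k),\pN)\ge\frac c{\sqrt{r\log r}}-\sqrt{\frac{\Ent}{2N}} .
\]
If the schedule is deterministic, then also $\max_{k\in\{n,\,n+m\}}\W_2(\Law(\tY_k),\pN)\ge c/\sqrt r$.
\end{theorem}

\begin{proof}
Let $D=(\D_n,\dots,\D_{n+m-1})$, so that $H(D)\le\Ent$. Let $\tQ^D$ be the kernel of these $m$ steps, and let $\mu_k^D$ be the conditional law of $\tY_k$ given $D$. The Wiener increments after $t_n$ are independent of $(D,\tY_n)$, so $\mu_{n+m}^D=\mu_n^D\tQ^D$. For each value of $D$, Lemma \ref{lem:window}, the triangle inequality and \eqref{stab} give
\[
\frac c{\sqrt{r\log r}}\le\W_*(\pN\tQ^D,\pN)\le4\,\W_*(\mu_n^D,\pN)+\W_*(\mu_{n+m}^D,\pN).
\]
Take expectations, apply Lemma \ref{lem:mix} to both terms, and use $\W_*\le\W_1$. This proves the first claim. For the second, run the same triangle inequality in $\W_2$. The analogue of \eqref{stab} holds by synchronous coupling, because $F_A$ is Lipschitz for $\|\cdot\|$.
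\end{proof}

Combining Theorem \ref{thm:lower} with \eqref{chaos} and $r\le p/\tau$, we obtain the lower bound for the IPS.

\begin{corollary}\label{cor:lower}
Under Assumption \ref{as:nondeg}, every schedule satisfies
\[
\limsup_{n\to\infty}\W_1(\Law(\tY_n),\pi)\ge c\sqrt{\frac{\tau}{p\log(p/\tau)}}-C\sqrt{\frac{1+\Ent}N}.
\]
\end{corollary}

\begin{remark}\leavevmode
\begin{enumerate}
\item Every realization of the RBM is a schedule with $\Ent=0$. So for $p=2$ and $N\ge C\tau^{-1}\log(1/\tau)$, the bound \eqref{YZ} is sharp up to $\sqrt{\log(1/\tau)}$ for the law given the divisions. The first order found in \cite{HJL} comes from averaging over them. In the same range, the round-robin schedule is optimal among deterministic schedules, up to the same factor.
\item Assumption \ref{as:nondeg} cannot be dropped. If it fails, then $\operatorname{div}(\Xi\,\pp)=0$. The generator of \eqref{cont} is $\sum_i\bar{\mathcal L}_{x^i}+\sum_{i<j}A^{ij}\,\Xi(x^i,x^j)\cdot\nabla_{(x^i,x^j)}$, so it preserves $\pN$. By Lemma \ref{lem:euler}(3), every schedule then has long-time error $O(\tau)$.
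\item Suppose $b=-\nabla V_0$ and $K=-\nabla V_1$ with $V_1$ even. The invariant density of two particles is proportional to $\exp(-2\sigma^{-2}(V_0(x)+V_0(y)+V_1(x-y)))$. This is a product only if $V_1$ is constant, so Assumption \ref{as:nondeg} holds for every $K\not\equiv0$.
\end{enumerate}
\end{remark}

\section{A first-order schedule of low entropy}
Let $p=2$, and fix an even $M$ with $2\le M\le N$. Split the particles once and for all into groups of even sizes between $M$ and $2M$, and fix a tournament on each group. A \emph{random round} is the division obtained when every group independently picks one of its rounds uniformly at random. Put
\[
n_*=\big\lceil(\beta\tau)^{-1}\log(1/\tau)\big\rceil .
\]
We call a schedule an \emph{$M$-schedule} if any $n_*$ consecutive divisions are independent random rounds. One may draw all the divisions independently, or draw the first $n_*$ and repeat them forever. There are at most $N/M$ groups, so in either case
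\begin{equation}\label{HM}
\Ent\le\frac{N\log(2M)}{M\tau}.
\end{equation}

\subsection{Error of one random round}
Let $q$ be the transition kernel of \eqref{cont} over one step, averaged over a random round. For a fixed round, one step moves $\pN$ by at most $C\tau$. The next lemma shows that averaging over only $M-1$ rounds gains another factor $\tau$ when $M\approx\tau^{-2}$.

\begin{lemma}\label{lem:round}
We have $\W_1(\pN q,\pN)\le C\tau\,(\tau+M^{-1/2})\,e^{CM\tau^2}$.
\end{lemma}

\begin{proof}
Both distributions are products over the groups, so it suffices to treat one group. We denote its size again by $M$, and take all integrals and norms with respect to powers of $\bar\pi$. Let $u=u_\tau$ be the density in Lemma \ref{lem:pair}, and decompose it as
\[
u(x,y)=1+g_1(x)+g_1(y)+g(x,y),\qquad g_1(x)=\int u(x,y)\,\bar\pi(\d y)-1 .
\]
Here $g_1\bar\pi=\rho_\tau-\bar\pi$, and $g$ is symmetric with mean zero in each variable. The terms are orthogonal, so $\eta:=\|g\|_{L^2}\le\|u-1\|_{L^2}\le C\tau\le1$. For a round $s$, define the products over its pairs
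\[
U_s=\prod_{\{i,j\}\in s}u(x^i,x^j),\qquad V_s=\prod_{\{i,j\}\in s}\big(1+g(x^i,x^j)\big),
\]
and let $\bar U,\bar V$ be their averages over the $M-1$ rounds. Then $\bar U$ is the density of $\pM q$. The function $\bar V$ has integral one but need not be positive. By Kantorovich duality, we must bound $\int\Phi\,(\bar U-1)$ for bounded $\Phi$ with $|\Phi(x)-\Phi(y)|\le\frac1M\sum_i|x^i-y^i|$.

\emph{Step 1: the marginals.} Pass from $U_s$ to $V_s$ by changing one factor at a time. Each of the $M/2$ differences contains one factor $g_1(x^i)+g_1(x^j)$. With the other variables fixed, integrating $\Phi$ against this factor gives at most $\frac2M\W_1(\rho_\tau,\bar\pi)$ in absolute value. Each of the other factors has $L^1$ norm at most $(1+\eta^2)^{1/2}$. By Lemma \ref{lem:pair},
\begin{equation}\label{step1}
\Big|\int\Phi\,(\bar U-\bar V)\Big|\le\W_1(\rho_\tau,\bar\pi)\,(1+\eta^2)^{M/4}\le C\tau^2e^{M\eta^2/4}.
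\end{equation}

\emph{Step 2: the correlations.} Clearly $\int V_s^2=(1+\eta^2)^{M/2}$. Two distinct rounds $s,s'$ have no pair in common, so their union consists of at most $M/4$ disjoint cycles of even lengths $\ell\ge4$.

Expand the product of the factors $1+g$ along one such cycle. A term that uses some but not all of the edges has a vertex lying on exactly one used edge, so its integral is zero. The term that uses all the edges has integral $\operatorname{tr}\mathsf g^\ell$, where $\mathsf g$ is the self-adjoint Hilbert--Schmidt operator with kernel $g$. Since $0\le\operatorname{tr}\mathsf g^\ell\le\eta^\ell\le\eta^4$, we get $\int V_sV_{s'}\le(1+\eta^4)^{M/4}$. Therefore
\[
\|\bar V-1\|_{L^2}^2\le\frac{e^{M\eta^2/2}-1}{M-1}+\big(e^{M\eta^4/4}-1\big)\le(\eta^2+M\eta^4)\,e^{M\eta^2/2}.
\]
The Efron--Stein inequality \cite{BLM} gives $\mathrm{Var}_{\pM}(\Phi)\le C/M$. As $\bar V-1$ has integral zero, the Cauchy--Schwarz inequality yields
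\begin{equation}\label{step2}
\Big|\int\Phi\,(\bar V-1)\Big|\le C\big(\eta M^{-1/2}+\eta^2\big)e^{M\eta^2/4}.
\end{equation}
Adding \eqref{step1} and \eqref{step2}, and using $\eta\le C\tau$, proves the lemma.
\end{proof}

\subsection{Wasserstein-1 error in long time}
\begin{theorem}\label{thm:upper}
Every $M$-schedule satisfies, for all $n\ge0$,
\[
\W_1(\Law(\tY_n),\pN)\le C\,(\tau+M^{-1/2})\,e^{CM\tau^2}+Ce^{-\beta t_n}.
\]
The same bound holds with $\pi$ in place of $\pN$.
\end{theorem}

\begin{proof}
Averaging \eqref{contract} over independent random rounds gives $\W_1(\mu q^l,\nu q^l)\le Ce^{-\beta t_l}\W_1(\mu,\nu)$. By the triangle inequality and Lemma \ref{lem:round}, for every $L\ge0$,
\begin{equation}\label{sum}
\W_1(\pN q^L,\pN)\le C\sum_{l<L}e^{-\beta t_l}\,\W_1(\pN q,\pN)\le C\,(\tau+M^{-1/2})\,e^{CM\tau^2}.
\end{equation}
Let $k=\max\{0,n-n_*\}$. Apply Lemma \ref{lem:euler}(3) to each realization of the schedule, and then average. The divisions $\D_k,\dots,\D_{n-1}$ are independent random rounds, so the average of $\pN Q_{k,n}$ is $\pN q^{n-k}$. Since $e^{-\beta n_*\tau}\le\tau$, we obtain
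\[
\W_1(\Law(\tY_n),\pN q^{n-k})\le C\tau+Ce^{-\beta t_n}.
\]
With \eqref{sum} this proves the first claim. The second follows from \eqref{chaos} and $M\le N$.
\end{proof}

\begin{corollary}\label{cor:upper}
Let $p=2$.
\begin{enumerate}
\item[$(1)$] If $N\ge\tau^{-2}$, there is a schedule with $\Ent\le CN\tau\log(1/\tau)$ and
\[
\W_1(\Law(\tY_n),\pi)\le C\tau+Ce^{-\beta t_n}.
\]
It can be chosen so that the entire infinite sequence of divisions has entropy at most $CN\tau\log^2(1/\tau)$.
\item[$(2)$] If $N\ge\tau^{-2}\log(1/\tau)$ and $0<\varepsilon<1$, there is a schedule with $\Ent\le C_\varepsilon N\tau$ and
\[
\W_1(\Law(\tY_n),\pi)\le C_\varepsilon\tau^{1-\varepsilon}+Ce^{-\beta t_n}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
We use Theorem \ref{thm:upper} and \eqref{HM}. For (1), let $M$ be the smallest even integer that is at least $\tau^{-2}$. The periodic $M$-schedule has total entropy at most $n_*(N/M)\log(2M)$. For (2), let $M$ be the smallest even integer that is at least $\varepsilon C^{-1}\tau^{-2}\log(1/\tau)$, where $C\ge1$ is the constant in the exponent of Theorem \ref{thm:upper}. In both cases $M\le N$, because $N$ is even.
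\end{proof}

\begin{remark}
Take $M=N$, so that each step plays an independent uniform round of a single tournament. Then $\E A_n=J$, so the batch force is unbiased exactly as in the RBM, and $\Ent\le\tau^{-1}\log N$. For $N\asymp\tau^{-2}$ the long-time error is $O(\tau)$ by Theorem \ref{thm:upper}. For $N\ge C\tau^{-2}\log^2(1/\tau)$ it is at least $c\sqrt{\tau/\log(1/\tau)}$ by Corollary \ref{cor:lower}, under Assumption \ref{as:nondeg}. So independent unbiased divisions do not guarantee order one, and adding particles can make the error larger.
\end{remark}

\section{Conclusion}
For pairwise batches, a nondegenerate interaction and large $N$, the sampling order of the scheme \eqref{scheme} is governed by the entropy of its schedule. Order $1/2$ needs no randomness. It cannot be exceeded with entropy below $cN\tau/\log(1/\tau)$ per unit time, while $O(N\tau)$ gives any order below one and $O(N\tau\log(1/\tau))$ gives order one.

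We have not closed the logarithmic gaps, and the explicit schedules are given only for $p=2$. The lower bound concerns the joint law of all particles. It does not rule out a higher order for low-dimensional marginals, or for divisions chosen from the particle positions.

\appendix
\section{Additional proofs for Section 2}
\begin{proof}[Proof of Lemma \ref{lem:euler}]
(1) Assumptions \ref{as:reg} and \ref{as:diss} give $\alpha>0$ such that $x\cdot(b(x)+\gamma)\le C-\alpha|x|^2$ whenever $|\gamma|\le L_1$. It\^o's formula then bounds the second moments of $X_t^i$ and $Y_t^i$. Since $b$ grows at most linearly, for $\tau\le\tau_0$ we also have $\E|\tY_{n+1}^i|^2\le(1-\alpha\tau)\E|\tY_n^i|^2+C\tau$.

(2) Put $e_n=Y_{t_n}-\tY_n$. Then
\[
e_{n+1}=e_n+\tau\big(F_{A_n}(Y_{t_n})-F_{A_n}(\tY_n)\big)+\epsilon_n,\qquad
\epsilon_n=\int_{t_n}^{t_{n+1}}\big(F_{A_n}(Y_s)-F_{A_n}(Y_{t_n})\big)\d s .
\]
Apply It\^o's formula to $F_{A_n}^i(Y_s)$. The rows of $A_n$ sum to one, so by (1) the drift is bounded in $L^2$ and the quadratic variation grows at a bounded rate. Hence $\epsilon_n^i$ is the sum of a term of $L^2$ norm $O(\tau^2)$ and a martingale difference of $L^2$ norm $O(\tau^{3/2})$. It follows that $\E\|\sum_{l<n}\epsilon_l\|^2\le C_T\tau^2$ for $t_n\le T$. The discrete Gronwall inequality gives the claim.

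(3) Choose $0=n_0<\dots<n_L=n$ as in the proof of Theorem \ref{thm:det}, and let $\mu_l=\Law(\tY_{n_l})$. By (1) and (2), $\W_1(\mu_l,\mu_{l-1}Q_{n_{l-1},n_l})\le C\tau$. The triangle inequality and \eqref{contract} give
\[
\W_1(\mu_L,\mu_0Q_{0,n})\le\sum_{l=1}^L\W_1\big(\mu_lQ_{n_l,n},\,\mu_{l-1}Q_{n_{l-1},n}\big)
\le C\tau\sum_{l=1}^Le^{-\beta(t_n-t_{n_l})}\le C\tau .
\]
By (1), $\W_1(\mu_0Q_{0,k},\rho)\le C$. So \eqref{contract} gives $\W_1(\mu_0Q_{0,n},\rho Q_{k,n})\le Ce^{-\beta(t_n-t_k)}$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pair}]
We use a theorem of Bogachev and R\"ockner \cite{BR}: if a probability measure is infinitesimally invariant for $\frac{\sigma^2}2\Delta+v\cdot\nabla$, and $v$ is square integrable for it, then it has a density $\varrho\in W^{1,1}$ with $\int|\nabla\varrho|^2/\varrho<\infty$. This applies to $\bar\pi$. Since $\Xi$ and $\nabla\Xi$ are bounded, integration by parts gives
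\[
\Big|\int\Xi\cdot\nabla\psi\;\d\pp\Big|\le C\|\psi\|_{L^2(\pp)}
\]
for every bounded $C^1$ function $\psi$ with bounded gradient.

The drifts of $P_s$ and $\bar P_s^{\otimes2}$ differ by the bounded field $\Xi$. Girsanov's theorem and the Cauchy--Schwarz inequality give $(P_s\phi)^2\le e^{Cs}\bar P_s^{\otimes2}(\phi^2)$. Hence $\|P_s\phi\|_{L^2(\pp)}\le C\|\phi\|_{L^2(\pp)}$ for $s\le1$. By \eqref{duhamel},
\[
\Big|\int\phi\;\d(\pp P_t-\pp)\Big|\le Ct\,\|\phi\|_{L^2(\pp)},\qquad\phi\in C_c^\infty(\R^{2d}).
\]
By duality, $u_t$ exists and $\|u_t-1\|_{L^2(\pp)}\le Ct$. It is symmetric because the two particles are exchangeable.

Now let $\phi\in C_c^\infty(\R^d)$ be $1$-Lipschitz. Synchronous coupling gives $|\nabla\bar P_s\phi|\le C$ for $s\le1$. It\^o's formula for $\bar P_{t-s}\phi$ along the first particle yields
\[
\int\phi\;\d(\rho_t-\bar\pi)=\int_0^t\!\!\iint\xi(x,y)\cdot\nabla\bar P_{t-s}\phi(x)\;u_s(x,y)\,\bar\pi(\d x)\bar\pi(\d y)\,\d s .
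\]
Since $\int\xi(x,y)\,\bar\pi(\d y)=0$, we may replace $u_s$ by $u_s-1$. The right side is therefore at most $\int_0^tCs\,\d s\le Ct^2$ in absolute value. Kantorovich duality gives the second bound.
\end{proof}

\end{document}
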